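# The Optimal Number of Quantized Linear Measurements for Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many quantized linear measurements are needed to recover the support of a sparse signal when the measurement matrix, the quantizer and the decoder are all chosen optimally. The signal has dimension $N$, a uniformly random support of size $K$, and Gaussian non-zero entries. Each measurement is quantized to $L$ levels. When $L\to\infty$ and $K/L$ is at least a fixed power of $N$, exact recovery has a sharp threshold $M^*$, where

$$\frac1{M^*}=\frac1N+\frac{\pi^2}{6K\ln(K/L)}.$$

Above the threshold, a decoder using $O(N\log N)$ operations succeeds. Below it, the error probability tends to one for every real matrix, every choice of quantization thresholds and every decoder. In particular, no compression is possible at linear sparsity unless each measurement has almost $\log_2K$ bits. For each fixed $L$, the optimal number of noiseless measurements is of order $\min\{N,K\log N\}$, and it meets the counting bound over an explicit range of sparsity. For 1-bit measurements this range includes $K=N^\theta$ with $0<\theta\le0.456$.

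## I. INTRODUCTION

In spectrum sensing, source localization and model selection, the main task is to find the positions at which a sparse signal is non-zero. With infinite precision and no noise, $K+1$ generic linear measurements identify the support of a random $K$-sparse signal. A practical sensor reports only one of $L$ levels, and this changes the problem substantially.

Wimalajeewa and Varshney [1] studied this setting for Gaussian amplitudes, a Gaussian matrix and a given quantizer. They derived sufficient conditions for maximum likelihood decoding from a product approximation to the likelihood. They left open how to design the thresholds so that more levels lead to fewer measurements, and whether a tractable decoder can approach the optimal one. We address both questions with the matrix included in the design, using the exact distribution of the observations.

### A. Related work

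Limits of support recovery with Gaussian matrices are given in [2] for real valued measurements and in [3], [4] for 1-bit measurements. For designed matrices, $O(K\log N)$ sign measurements suffice [5]. Li [6] showed that $12.3K\ln(N/\delta)$ signs of heavy-tailed projections give error probability at most $\delta$. The lower bound recorded for probabilistic exact recovery in the recent work [7] is the counting bound $\Omega(K\log(N/K))$. Recovering all sparse signals with one matrix is a different problem, which takes about $K^2$ sign measurements [8].

The closest sharp results concern non-adaptive group testing [9]–[11]. Their converses look for *disguised* items, whose status affects no test. We use this idea and Aldridge's way of estimating its probability [9]. It does not suffice here, because changing one coordinate can change every real linear measurement.

In cascaded group testing, a test reports the first defective item of an ordered list. This model was introduced in [12], and its small-error version is studied in [13]. Our constant $\pi^2/6$ comes from a calculation with such ordered tests, and we make no priority claim for that combinatorial model. Our main task is to prove that arbitrary real weights and thresholds cannot improve on it.

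Our constructions use heavy-tailed weights as in [6] and in minwise hashing [14], the systematic form of [12], and median sketches [15]. The converse freezes nearly tight constraints, an idea familiar from [16], and applies the theorem of Park and Pham [17].

### B. Our contribution and the summary of main results

1) Theorem 1 gives a matrix, a single quantizer and a fast decoder that succeed with $(1+\epsilon)M^*$ measurements once $L$ exceeds a constant.

2) Theorem 2 treats every fixed $L\ge2$.

   a) For 1-bit measurements and $K=N^\theta$, it suffices to have $(1+\epsilon)\max\{K\log_2(N/K),\,1.718K\ln K\}$ measurements.

   b) For $\theta\le0.456$ this equals the counting bound, so the unknown real amplitudes cost nothing to first order.

3) Theorem 3, the main result, is a strong converse at $M^*$ for all matrices and thresholds.

   a) When $K\log K=o(N)$, at least $(6/\pi^2-o(1))K\ln(K/L)$ measurements are necessary.

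   b) At linear sparsity, $(1-o(1))N$ measurements are necessary.

### C. Organization of the rest of the paper and notations

Section II describes the model. Sections III and IV give the sufficient and the necessary conditions. Section V evaluates the constants and Section VI concludes. The longer proofs are in the Appendices.

Limits are taken as $K\to\infty$ with $K\le N/2$, and "whp" means with probability tending to one. We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$, and

$$h=\ln K,\qquad \kappa=\frac KN,\qquad \Lambda=\ln\frac KL,\qquad \zeta=\int_0^\infty-\ln(1-e^{-x})\,dx=\frac{\pi^2}6 .$$

Constants $c,C>0$ may change between occurrences and may depend on parameters declared fixed. We often use the bound $\Pr(Y\ge y)\le(e\,\mathbb EY/y)^y$ for a binomial variable $Y$.

## II. OBSERVATION MODEL AND PROBLEM FORMULATION

### A. Observation model

The support $\mathcal U$ of $\mathbf s\in\mathbb R^N$ is a uniformly random $K$-subset of $[N]$. The non-zero entries are iid $\mathcal N(\mu,\sigma_s^2)$, with $\mu$ and $\sigma_s>0$ fixed. By scaling we take $\sigma_s=1$. As in [1],

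$$\mathbf y=\mathbf\Phi\mathbf s+\mathbf v,\qquad z_i=Q_i(y_i),\qquad r_i=z_i+w_i,\qquad i\in[M]. \tag{1}$$

Here $Q_i(y)$ is the number of thresholds $\tau_{i,1}\le\dots\le\tau_{i,L-1}$ that do not exceed $y$. The noises $v_i$ and $w_i$ are independent centered Gaussians with variances $\sigma_v^2$ and $\sigma_w^2$. The *noiseless* model has $\sigma_v=\sigma_w=0$.

The real matrix $\mathbf\Phi$ and the thresholds are chosen independently of the signal and are known to the decoder. There is no power constraint.

### B. Error metric and the critical number of measurements

A decoder maps $\mathbf r$ to a set $\hat{\mathcal U}$, and $P_{err}=\Pr(\hat{\mathcal U}\ne\mathcal U)$. For $L<K$, define

$$M^*=\left(\frac1N+\frac{\zeta}{K\Lambda}\right)^{-1},\qquad\text{equivalently}\qquad \frac{\zeta M^*}{\kappa(N-M^*)}=\Lambda. \tag{2}$$

Informally, (2) arises as follows. Order the entries of each row by decreasing magnitude, and say that a coordinate is hidden if a support element precedes it in every row. Up to $M$ coordinates can be placed first in some row. A typical remaining coordinate is hidden with probability at least about $\exp\{-\zeta M/(\kappa(N-M))\}$. About $K/L$ amplitudes are smaller than $1/L$, and recovery fails if one of these is hidden.

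## III. SUFFICIENT CONDITIONS FOR SUPPORT RECOVERY WITH QUANTIZED MEASUREMENTS

### A. Two preliminary lemmas

Our constructions are random. A small fraction of their columns is atypical, and we handle these columns by pooling.

**Lemma 1:** *Let $\mathcal W\subset[N]$ contain at most $k_0$ support elements, where $k_0\ge1$. Form $\lceil12k_0\ln N\rceil$ pools, placing each element of $\mathcal W$ in each pool independently with probability $1/(2k_0)$. With probability at least $1-N^{-2}$, knowing which pools have zero sum determines $\mathcal U\cap\mathcal W$, and the signs of the sums determine the signs of $\mathbf s$ on $\mathcal W$.*

*Proof:* A given pool contains $j$ and no other support element with probability at least $1/(4k_0)$. Thus every $j\in\mathcal W$ has such a pool with probability at least $1-N^{-2}$. Sums over pools meeting $\mathcal U$ are almost surely non-zero. Hence $j\in\mathcal U$ exactly when all its pools have non-zero sum. Its sign is then read from a pool in which it is the only support element. ∎

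**Lemma 2:** *Fix $\epsilon\in(0,1)$ and a measurable function with $0\le\psi(x)\le e^{-x}$. Put $D=\int_0^\infty-\ln(1-\psi(x))\,dx$. Let $x_1,\dots,x_m$ be iid exponential variables with mean $k\to\infty$. Suppose $m/k=\Theta(h)$, $\Gamma=\Theta(h)$ and $mD/k\ge(1+\epsilon/2-o(1))\Gamma$.*

*There are constants $\eta\in(0,1/2)$ and $\beta>0$, depending only on $\psi$ and $\epsilon$, and a set of "strong" vectors, with the following properties. The vector $(x_1,\dots,x_m)$ is strong with probability $1-O(1/h)$, and every strong vector satisfies*

$$\eta^{-\beta\Gamma}\prod_{i=1}^m\Big[1-(1-2\eta)(\psi(x_i)-\eta)_+\Big]\le e^{-(1+\epsilon/8)\Gamma}. \tag{3}$$

*Proof:* Let $\varphi=-\ln[1-(1-2\eta)(\psi-\eta)_+]$. By monotone convergence, we can choose $\eta$ so that $\int\varphi\ge D(1+\epsilon/3)/(1+\epsilon/2)$. The function $\varphi$ is bounded and vanishes beyond $\ln(1/\eta)$. Therefore $\sum_i\varphi(x_i)$ has mean at least $(1+\epsilon/3-o(1))\Gamma$ and variance $O(h)$.

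Call the vector strong if this sum is at least $(1+\epsilon/4)\Gamma$. Chebyshev's inequality gives the probability bound, and $\beta=\epsilon/(8\ln(1/\eta))$ gives (3). ∎

### B. An optimal design with a fast decoder

**Theorem 1:** *Fix $\epsilon,\theta\in(0,1)$. There is a constant $L_0=L_0(\epsilon,\theta)$ such that the following holds in the noiseless model whenever $L\ge L_0$ and $K/L\ge N^\theta$. There exist a matrix with $M\le(1+\epsilon)M^*$ rows, one $L$-level quantizer common to all rows, and a decoder using $O(N\log N)$ arithmetic operations, for which $P_{err}\to0$.*

*Proof:* See Appendix A. ∎

The quantizer combines a constant number of geometrically spaced thresholds with a uniform grid. The geometric thresholds detect coordinates that are not hidden, including very small ones. The grid detects hidden coordinates whose amplitudes exceed roughly $1/L$.

*Remark 1 (noise):* The construction has a constant $H=H(\epsilon,\theta)$ such that non-zero matrix entries lie in $[K^{-4H},1]$ and thresholds have magnitude at least $K^{-4H-2}$. Given $\mathcal U$, each noiseless measurement is zero or Gaussian with standard deviation at least $K^{-4H}$. If $\sigma_v\le K^{-4H-4}$, the probability that $\mathbf v$ changes any level is at most $MLh\sigma_vK^{4H}+o(1)=o(1)$. Scaling the matrix and thresholds therefore handles any fixed $\sigma_v$, at a signal-to-noise ratio polynomial in $K$.

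For fixed $\sigma_w>0$, repeat each threshold $\lceil6\sigma_w\sqrt h\rceil$ times. Rounding then removes all the $w_i$ whp. This changes $\Lambda$ by only $O(\ln h)$. Thus Theorem 1 extends to the full model (1) when $L/\sqrt{\ln K}\to\infty$.

### C. A fixed number of levels, including 1-bit quantization

Let $q_L$ be the quantizer that divides $[-1,1]$ into $L$ equal intervals. Define

$$\psi_L(x)=\tfrac12\,\mathrm{Leb}\{u:\ |u|<e^{-x},\ q_L(u)\ne q_L(e^{-x})\},\qquad D_L=\int_0^\infty-\ln(1-\psi_L(x))\,dx .$$

Since $\psi_2(x)=e^{-x}/2$, we have $D_2=\pi^2/12-(\ln2)^2/2$. Since $e^{-x}-1/L\le\psi_L(x)\le e^{-x}$, we have $D_L\to\zeta$.

**Theorem 2:** *Fix $L\ge2$ and $\epsilon,\theta\in(0,1)$, and let $K=N^{\theta+o(1)}$. In the noiseless model there exist a matrix, a common $L$-level quantizer and a decoder with $P_{err}\to0$ and*

$$M\le(1+\epsilon)\max\left\{\log_L\binom NK,\ \frac{K\ln K}{D_L}\right\}. \tag{4}$$

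*Proof:* See Appendix B. ∎

Every scheme satisfies the counting bound $1-P_{err}\le L^M/\binom NK$. Hence $\log_L\binom NK$ is the sharp threshold whenever

$$\theta\le\theta_L:=\frac{D_L}{D_L+\ln L}.$$

## IV. NECESSARY CONDITIONS FOR ARBITRARY MATRICES AND QUANTIZERS

A hidden coordinate has a small effect on each measurement, but it may appear in all of them. A design could try to expose it through linear dependencies among the rows and carefully aligned thresholds. The next two lemmas rule this out.

Given vectors $\mathbf b_1,\dots,\mathbf b_M$ and scalars $c_1,\dots,c_M$, call $F\subset[M]$ *safe* if there is a vector $\boldsymbol\alpha$ with

$$\|\boldsymbol\alpha\|_2\le1,\qquad \langle\mathbf b_i,\boldsymbol\alpha\rangle=c_i\quad\text{for all }i\in F. \tag{5}$$

Subsets of safe sets are safe. For a column set $V$ and $j\notin V$, *safe for $(V,j)$* refers to $\mathbf b_i=(\Phi_{ik})_{k\in V}$ and $c_i=\Phi_{ij}$. Enlarging $V$ preserves this property.

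**Lemma 3:** *Let $M\le Kh$, and suppose $|c_i|\le\|\mathbf b_i\|_2$ for all $i$. Suppose that the random set containing each row independently with probability $\nu=h^{-22}$ is safe with probability greater than $1/2$. Let $\mathbf X$ be Gaussian with identity covariance, and let $\mathsf P_x$ be the law of*

$$\big(Q_i(\langle\mathbf b_i,\mathbf X\rangle+xc_i)\big)_{i\in[M]} .$$

*Then, for arbitrary $L$-level quantizers and $|x|\le1/(Lh^{51})$, the total variation distance between $\mathsf P_x$ and $\mathsf P_0$ is $O(1/h)$, with an absolute implied constant.*

*Proof:* See Appendix C. ∎

**Lemma 4:** *Let the column sets $\mathcal N_j$, $j\in\mathcal J$, be pairwise disjoint, with $j\in\mathcal N_j$. For any row set $S$ and column set $W$, there are at most $2|S|$ indices $j\in\mathcal J\cap W$ such that $S$ is unsafe for $(W\setminus\mathcal N_j,j)$.*

*Proof:* Let $\Pi$ be the orthogonal projection of $\mathbb R^W$ onto the row space of $\mathbf\Phi_{S,W}$. Its trace is at most $|S|$. So for all but at most $2|S|$ indices $j$, its principal submatrix on $I=\mathcal N_j\cap W$ has trace at most $1/2$.

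For such $j$, the matrix $B=(\mathrm{Id}-\Pi)_{I,I}$ has all eigenvalues at least $1/2$. Extend $B^{-1}\mathbf e_j$ by zeros and apply $\mathrm{Id}-\Pi$ to obtain a vector $\mathbf u$. Then

$$\mathbf\Phi_{S,W}\mathbf u=0,\qquad \mathbf u_I=\mathbf e_j,\qquad \|\mathbf u\|_2^2=\mathbf e_j^TB^{-1}\mathbf e_j\le2 .$$

Thus $\boldsymbol\alpha=-\mathbf u_{W\setminus I}$ satisfies (5). ∎

**Theorem 3:** *Fix $\epsilon\in(0,1)$. Suppose $L\ge2$ and $\ln(K/L)/\ln\ln K\to\infty$. If $M\le(1-\epsilon)M^*$, then $P_{err}\to1$, uniformly over all real matrices, thresholds, noise variances and decoders.*

*Proof:* See Appendix D. ∎

**Corollary 1:** *Suppose $L\to\infty$ and $K/L\ge N^\theta$ for a fixed $\theta>0$. Then $M^*$ is the sharp threshold for noiseless exact recovery. If also $L/\sqrt{\ln K}\to\infty$, it is the sharp threshold for all fixed $\sigma_v$ and $\sigma_w$.*

*Proof:* Combine Theorems 1 and 3 with Remark 1. ∎

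**Corollary 2:** *For fixed $L\ge2$, the optimal number of noiseless measurements is $\Theta(\min\{N,K\ln N\})$ throughout the range $K\to\infty$, $K\le N/2$.*

*Proof:* For necessity, use the counting bound when $N\ge K^2$ and Theorem 3 otherwise. For sufficiency, comparing both $y$ and $-y$ with zero determines whether $y=0$. Apply this to every coordinate, or to the pools of Lemma 1 with $\mathcal W=[N]$. ∎

## V. NUMERICAL RESULTS

The table evaluates the asymptotic constants above and involves no simulation. Its last two columns take $K=\sqrt N$ and give the number of measurements in units of $K\ln K$.

| Levels | $D_L$ | $\theta_L$ | Necessary | Sufficient |
|---|---|---|---|---|
| $2$ | 0.5822 | 0.4565 | 1.443 | 1.718 |
| $3$ | 0.7169 | 0.3949 | 0.910 | 1.395 |
| $4$ | 0.9341 | 0.4026 | 0.721 | 1.071 |
| $L\to\infty,\ L=K^{o(1)}$ | | | 0.608 | 0.608 |
| $L=\sqrt K$ | | | 0.304 | 0.304 |

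In these units, the 1-bit guarantee of [6], which has a one-scan decoder, is $24.6$. The counting bound tends to zero as $L$ grows, whereas the true requirement stays at $6/\pi^2$ until $L$ becomes a power of $K$.

## VI. CONCLUSIONS

We found the sharp threshold for exact support recovery over all non-adaptive linear measurements and threshold quantizers, when $L\to\infty$ and $K/L$ is polynomially large. A fast decoder attains it. For fixed $L$ we found the optimal order at every sparsity, and the optimal constant for $\theta\le\theta_L$.

For fixed $L$ and $\theta>\theta_L$, our bounds differ by a factor of at most $\zeta/D_L$, which is below $2.83$ for one bit. The exact constant in that range remains open. The decoder of Theorem 2 is exhaustive, and we have not bounded the dynamic range of its matrix. The threshold under a prescribed power constraint is also open.

## APPENDIX A

*Proof of Theorem 1:* We have $\Lambda=\Theta(h)$, $\ln N=O(h)$ and $L\le K^{1-\theta}$. If $N\le(1+\epsilon)M^*$, use the identity matrix with thresholds $\pm K^{-2}$.

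Otherwise, (2) gives $M^*=\Theta(K\Lambda)$ and $\kappa\to0$. Set

$$M_1=\lfloor(1+\epsilon/2)M^*\rfloor,\qquad k=\kappa(N-M_1)\in[\epsilon K/4,K].$$

By (2), $M_1\zeta/k\ge(1+\epsilon/2-o(1))\Lambda$ and $M_1/k\le5\Lambda/\epsilon$.

For $i\le M_1<j$, draw independent exponential variables $x_{ij}$ of mean $k$. Apply Lemma 2 to each such column with $\psi(x)=e^{-x}$ and $\Gamma=\Lambda$. Call a column *weak* if it is not strong.

*1) The main rows.* Choose a constant $\delta>0$ with $(5e\delta/(\epsilon\beta))^{\beta\theta}\le e^{-2}$, and put $H=\lceil\ln(1/\eta)/\delta\rceil$. In row $i\le M_1$, assign classes

$$g_{ii}=0,\qquad g_{ij}=\lceil x_{ij}/\delta\rceil\quad(j>M_1),$$

and class $\infty$ to the other columns. Set $\Phi_{ij}=K^{-4g_{ij}}$ if $g_{ij}\le H$, and $\Phi_{ij}=0$ otherwise. Include the thresholds $\pm K^{-4g-2}$ for $0\le g\le H$.

Let $g_i^*=\min_{j\in\mathcal U}g_{ij}$. If $g_i^*>H$, then $y_i=0$. Otherwise $y_i$ is conditionally Gaussian with standard deviation at least $K^{-4g_i^*}$. Since $M_1=o(K^2)$ and $\|\mathbf s\|_1<K^2$ whp, all these rows satisfy whp

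$$K^{-4g_i^*-2}<|y_i|<K^{-4g_i^*+2}.$$

The decoder therefore learns $\min\{g_i^*,H+1\}$ for each $i$. In particular it learns $\mathcal U\cap[M_1]$.

*2) Weak columns.* By Markov's inequality, whp at most $K/\sqrt h$ support columns are weak. Lemma 1 identifies them using $O(K\sqrt h)$ further rows. The thresholds $\pm K^{-2}$ distinguish all zero pool sums from non-zero ones whp.

*3) Voting.* For $j>M_1$, let $Y_j=|\{i:g_{ij}=g_i^*\le H\}|$. Accept a strong column if $Y_j\ge\beta\Lambda$.

If $j\notin\mathcal U$, its classes are independent of the $g_i^*$, and $Y_j$ is dominated by a binomial variable with parameters $M_1$ and $\delta/k$. Our choice of $\delta$ gives $\Pr(Y_j\ge\beta\Lambda)\le N^{-2}$. Thus whp no column is falsely accepted.

Now condition on $j\in\mathcal U$ and on a strong vector $(x_{ij})_i$. Let $\mathcal A$ be the event $|\mathcal U\setminus[M_1]|\le k+K^{2/3}$, which holds whp. Row $i$ contributes to $Y_j$ if $i\notin\mathcal U$, $x_{ij}\le\ln(1/\eta)$, and $x_{ij}$ is the smallest value among the columns in $\mathcal U\setminus[M_1]$.

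Given a support in $\mathcal A$, these events are independent across rows. For large $K$ their probabilities are at least $\mathbf 1\{i\notin\mathcal U\}\psi_i$, where $\psi_i=(e^{-x_{ij}}-\eta)_+$. Hence

$$\mathbb E[\eta^{Y_j}\mathbf 1_{\mathcal A}]\le\mathbb E\prod_i\big[1-(1-\eta)\psi_i+(1-\eta)\psi_i\mathbf 1\{i\in\mathcal U\}\big]\le\prod_i\big[1-(1-\eta)(1-\kappa)\psi_i\big].$$

The last step expands the product and uses $\Pr(I\subset\mathcal U\mid j\in\mathcal U)\le\kappa^{|I|}$ for $I\subset[M_1]$. Markov's inequality and (3) now give $\Pr(Y_j<\beta\Lambda,\mathcal A)\le e^{-(1+\epsilon/8)\Lambda}$.

Let $\mathcal D$ be the set of strong support columns with $Y_j<\beta\Lambda$. It is determined by $\mathcal U$ and the design, and $\mathbb E[|\mathcal D|\mathbf 1_{\mathcal A}]\le Le^{-\epsilon\Lambda/8}$. Put $\Delta=8h^3/L$. An amplitude has magnitude at most $42h\Delta$ with probability $O(h^4/L)$. Consequently, whp the decoder has found $\mathcal U_1=\mathcal U\setminus\mathcal D$, and

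$$|\mathcal D|\le K^{1-\theta},\qquad |s_j|>42h\Delta\quad\text{for all }j\in\mathcal D. \tag{6}$$

*4) The remaining coordinates.* An $(m,T)$-sketch consists of $T$ independent uniform assignments of the columns to $m$ cells, with one row measuring the sum over each cell.

In the two sketches below, $m\ge K/h$. Whp every cell contains at most $h^2$ support elements and all amplitudes are at most $h$ in magnitude. So all cell sums lie in $[-h^3,h^3]$. Add thresholds at the odd multiples of $\Delta/2$ in this interval, so that each sum is known to within $\Delta$. The total number of thresholds is at most $L/4+2H+3\le L-1$ if $L\ge L_0:=3H+6$.

Suppose the decoder has an estimate $\hat{\mathbf s}$, independent of the sketch and supported in $\mathcal U$, such that at most $m/10$ entries of $\mathbf s-\hat{\mathbf s}$ exceed $2\Delta$ in magnitude. Estimate $s_j$ by the measured sum of its cell, minus the entries of $\hat{\mathbf s}$ on the other columns of that cell.

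With probability at least $9/10$, none of these other columns has a large error. With probability at least $9/10$, their small errors total at most $20K\Delta/m$. By Hoeffding's inequality, the median of the $T$ estimates has error at most

$$(1+20K/m)\Delta \tag{7}$$

except with probability $e^{-T/6}$.

First use $\hat{\mathbf s}=0$, $m=20K$ and $T=\lceil12\ln h\rceil$. Keep the estimates on $\mathcal U_1$ and set the others to zero. By (6), (7) and Markov's inequality, whp at most $Kh^{-3/2}+K^{1-\theta}\le K/(10h)$ errors exceed $2\Delta$.

Next use this estimate with $m=\lceil K/h\rceil$ and $T=\lceil12\ln N\rceil$. Whp all $N$ errors are at most $21h\Delta$. Output $\mathcal U_1$ together with all columns whose estimate exceeds $21h\Delta$ in magnitude. By (6), this set is $\mathcal U$.

*5) Counting.* The number of rows is $M_1+O(K\sqrt h)\le(1+\epsilon)M^*$. The expected number of non-zero entries is $O(N\log N)$. The decoding cost is linear in this number plus $M+N$. Markov's inequality yields a deterministic design with both the stated cost and $P_{err}\to0$. ∎

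## APPENDIX B

*Proof of Theorem 2:* Let $M_1=\Theta(Kh)$ be $(1+\epsilon/2)$ times the maximum in (4), rounded up. For $i\le M_1$ and $j\le N$, draw independent exponential variables $x_{ij}$ of mean $K$ and uniform signs $\xi_{ij}$.

For $\chi\in\{0,\pm1\}^N$ with $K$ non-zero entries, the *leader* of row $i$ is the $j\in\operatorname{supp}\chi$ minimizing $x_{ij}$. Define $z_i(\chi)=q_L(\xi_{ij}\chi_je^{-x_{ij}})$ for this $j$. For fixed $\chi$, the leader's value $\xi_{ij}\chi_je^{-x_{ij}}$ is uniform on $[-1,1]$.

Set $\Phi_{ij}=\xi_{ij}e^{-Bx_{ij}}$, and use the thresholds $\operatorname{sgn}(u)|u|^B$, where $u$ ranges over the thresholds of $q_L$. As $B\to\infty$ with $N$ and $K$ fixed, $\operatorname{sgn}(y_i)|y_i|^{1/B}$ converges almost surely to the leader's value for $\chi=\operatorname{sgn}(\mathbf s)$. For sufficiently large $B=B(N,K)$, the outputs therefore equal $\mathbf z(\chi)$ whp.

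Define strong columns by Lemma 2 with $\psi=\psi_L$, $k=K$ and $\Gamma=h$. Whp at most $K/\sqrt h$ support columns are weak. Apply Lemma 1 to the weak columns, measuring each pool twice, with weights $B$ and $-B$. For large $B$, the two outputs reveal whp whether the sum is positive, negative or zero. This determines $\chi$ on the weak columns with $O(K\sqrt h)$ rows.

The decoder outputs the support of any $\chi'$ with $K$ non-zero entries that agrees with $\chi$ on the weak columns and has $\mathbf z(\chi')=\mathbf z(\chi)$. Condition on $\chi$, and put

$$A_1=\{j\in\mathcal U:\chi'_j=-\chi_j\},\qquad A_2=\mathcal U\setminus\operatorname{supp}\chi',\qquad A_3=\operatorname{supp}\chi'\setminus\mathcal U .$$

Then $|A_2|=|A_3|$. We exclude every $\chi'\ne\chi$ whp in three cases, choosing small constants $a$ and then $a'\le a$.

*Case 1: $1\le|A_1|+|A_2|\le2aK$.* Let $X_0=\ln(1/\eta)$. Call a row *pivotal* for $j\in\mathcal U$ if $j$ is its leader, the runner-up in $\mathcal U$ has $x$-value at most $X_0$, and their values lie in different cells of $q_L$.

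The leading value among the other $K-1$ support columns has density at least $(1-1/K)/2$ on $[-1,1]$. Given column $j$, the rows are therefore independently pivotal with probabilities at least $(1-1/K)(\psi_L(x_{ij})-\eta)_+$. If $Y$ counts these rows, Markov's inequality for $\eta^Y$ and (3) give $\Pr(Y<\beta h)\le K^{-1-\epsilon/8}$ for a strong column. Thus whp every strong support column has at least $\beta h$ pivotal rows.

Let $A=A_1\cup A_2\cup A_3$ and $d=|A|\le4aK$. All columns of $A$ are strong. Take a pivotal row of $j\in A_1\cup A_2$, and suppose that no other column of $A$ has $x$-value at most $X_0$ there. Then the output changes:

- If $j\in A_2$, the runner-up becomes the leader.
- If $j\in A_1$, its value $u$ becomes $-u$. Equality $q_L(u)=q_L(-u)$ would make $q_L$ constant on $[-|u|,|u|]$, contradicting pivotality.

So at least $\beta hd/2$ rows must contain two columns of $A$ with $x$-values at most $X_0$. For fixed $A$, each row has this property with probability at most $(dX_0/K)^2$. The binomial bound gives probability at most $(Ca)^{\beta hd/2}\le N^{-2d}$ for small $a$. A union bound over $A$ excludes this case.

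*Case 2: $|A_1|\ge aK$ and $|A_2|\le a'K$.* For fixed $A_1$, a row has its leader in $A_1$ with $x$-value below $1/2$ with probability at least $a/3$. By Chernoff's bound and a union bound over $2^K$ sets, whp every such $A_1$ has at least $aM_1/4$ of these rows.

Negating the leader changes the level in each such row, because the cells of $q_L$ have length at most one. So each of them must contain a column of $A_3$ with $x$-value below $1/2$. Whp every column has at most $Ch$ such entries. This requires $Cha'K\ge aM_1/4$, which fails for small $a'$.

*Case 3: $\ell=|A_2|\ge a'K$.* Fix $A_2$, and let $\mathcal X$ denote all design variables of the main rows outside these columns. Given $\mathcal X$, the candidates $\mathbf z(\chi')$ lie in a fixed list of size at most

$$2^K\binom N\ell\le\exp\{\ell\ln(N/K)+O(K)\}.$$

Let $\iota_i$ be minus the logarithm of the conditional probability, given $\mathcal X$, of the observed level $z_i(\chi)$. The $\iota_i$ are iid and non-negative, with $\mathbb E\iota_i^2\le L$.

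Write $u_1,\dots,u_K$ for the iid values of the support columns in row $i$, listing $A_2$ first. The chain rule gives

$$\mathbb E\iota_i=\sum_{n=1}^{\ell}I(u_n;z_i\mid u_{n+1},\dots,u_K).$$

By independence and symmetry, the summands are non-increasing in $n$. Their sum over all $n\le K$ is $\ln L$. Hence $\mathbb E\iota_i\ge(\ell/K)\ln L$ and $M_1\mathbb E\iota_i\ge(1+\epsilon/2)\ell\ln(N/K)$.

Put $\gamma=(1+\epsilon/4)\ell\ln(N/K)$. The bound $\mathbb Ee^{-\lambda\iota_i}\le\exp\{-\lambda\mathbb E\iota_i+\lambda^2L/2\}$, with a small constant $\lambda>0$, gives $\Pr(\sum_i\iota_i<\gamma)\le e^{-cKh}$. Therefore $\mathbf z(\chi)$ lies in the list with probability at most

$$e^{-cKh}+\exp\{\ell\ln(N/K)+O(K)-\gamma\}=e^{-\Omega(Kh)}.$$

A union bound over $A_2$ excludes this case. Averaging over the design completes the proof. ∎

## APPENDIX C

*Proof of Lemma 3:* We use the following form of the theorem of Park and Pham [17].

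> There is an absolute constant $C_0$ with this property. Let $\mathcal G$ be a family of subsets of $[M]$ that is closed under taking supersets. Suppose the random set containing each element independently with probability $\nu$ lies in $\mathcal G$ with probability at most $1/2$. Then there is a family $\mathcal C$ such that every member of $\mathcal G$ contains a member of $\mathcal C$, and $\sum_{T\in\mathcal C}\big(\nu/(C_0\ln(M+1))\big)^{|T|}\le1/2$.

Apply this to the unsafe sets. We obtain a family $\mathcal C$ of non-empty sets such that every unsafe set contains one of them, and

$$\sum_{T\in\mathcal C}\nu_0^{|T|}\le\tfrac12,\qquad \nu_0=ch^{-23}. \tag{8}$$

We will reproduce all the quantized outputs from a few exact measurements, and show that those measurements carry little information about $x$.

*1) The procedure.* Put $t=1/(Lh^{50})$, so that $|x|\le t/h$. Write $\mathbf X=\mathbf X'+t\mathbf G$, where $\mathbf G$ is standard Gaussian and independent of $\mathbf X'$. Let $y_i=\langle\mathbf b_i,\mathbf X\rangle+xc_i$.

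The procedure knows the $\mathbf b_i$, the $c_i$, the quantizers and $\mathbf X'$, but not $x$. It processes the rows in order. It maintains a safe set $F$, initially empty, of rows whose values it has queried. The vectors $\mathbf b_k$, $k\in F$, will be linearly independent.

Let $P$ be the orthogonal projection onto their span, and let $\boldsymbol\alpha_F$ be the minimum norm solution of (5). Let $\boldsymbol\gamma$ be the vector in the span with $\langle\mathbf b_k,\boldsymbol\gamma\rangle=y_k-\langle\mathbf b_k,\mathbf X'\rangle$ for $k\in F$. At row $i$, compute

$$m_i=\langle\mathbf b_i,\mathbf X'+\boldsymbol\gamma\rangle,\qquad \rho_i=\|(\mathrm{Id}-P)\mathbf b_i\|_2,\qquad d_i=c_i-\langle\mathbf b_i,\boldsymbol\alpha_F\rangle,$$

$$\omega_i=\begin{cases}th\rho_i,&\text{if }F\cup\{i\}\text{ is safe},\\ th\|\mathbf b_i\|_2,&\text{otherwise}.\end{cases}$$

*Flag* row $i$ if $m_i$ is at distance strictly less than $\omega_i$ from a threshold of $Q_i$. Then act as follows.

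- If the row is not flagged, output $Q_i(m_i)$.
- If it is flagged and $F\cup\{i\}$ is safe, query $y_i$, output $Q_i(y_i)$ and add $i$ to $F$. In this case $\rho_i>0$.
- If it is flagged and $F\cup\{i\}$ is unsafe, abort.

*2) Accuracy.* We have $\boldsymbol\gamma=tP\mathbf G+x\boldsymbol\alpha_F$, so

$$y_i-m_i=t\langle\mathbf b_i,(\mathrm{Id}-P)\mathbf G\rangle+xd_i .$$

For fixed $x$, each query reveals a linear functional of $\mathbf G$ that was chosen from earlier observations. By induction, $(\mathrm{Id}-P)\mathbf G$ is conditionally standard Gaussian on the orthogonal complement of the span. Given the observations so far,

$$y_i\sim\mathcal N(m_i+xd_i,\ t^2\rho_i^2). \tag{9}$$

If $F\cup\{i\}$ is safe, then either $\rho_i=d_i=0$, or $\rho_i>0$ and

$$\|\boldsymbol\alpha_{F\cup\{i\}}\|_2^2=\|\boldsymbol\alpha_F\|_2^2+d_i^2/\rho_i^2\le1. \tag{10}$$

In both situations $|d_i|\le\rho_i$. If $F\cup\{i\}$ is unsafe, we still have $|d_i|\le2\|\mathbf b_i\|_2$.

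Let $\mathcal E$ be the event that $|y_i-m_i|\le\omega_i/2$ for every processed row. By (9), under either $x$ or $0$,

$$\Pr(\mathcal E^c)\le M\Pr\big(|\mathcal N(0,1)|>h/2-2\big)=O(1/h).$$

On $\mathcal E$, if there is no abort, the procedure outputs exactly $(Q_i(y_i))_i$.

*3) Aborts are unlikely when $x=0$.* Put $p=2Lth=2h^{-49}$. Fix $T\subset[M]$. For $i\in T$, let $\rho_i^T$ be the distance from $\mathbf b_i$ to the span of $\{\mathbf b_k:k\in T,\ k<i\}$.

If all rows of $T$ are queried, then $0<\rho_i\le\rho_i^T$ for $i\in T$. On $\mathcal E$, each such $y_i$ is then within $2th\rho_i^T$ of a threshold. Conditionally only on the values $y_k$ with $k\in T$ and $k<i$, the variable $y_i$ is Gaussian with standard deviation $\rho_i^T$. Its probability of lying in these windows is at most $4Lth/\sqrt{2\pi}\le p$. Therefore

$$\Pr(\mathcal E,\ \text{all rows of }T\text{ are queried})\le p^{|T|}. \tag{11}$$

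Let $F^+$ be the set of flagged rows. If $T\subset F^+$, every row of $T$ except possibly the last was queried. For $|T|\ge2$, (11) gives

$$\Pr(\mathcal E,\ T\subset F^+)\le p^{|T|-1}\le p^{|T|/2}.$$

For $T=\{i\}$, this event puts $y_i$ within $2th\|\mathbf b_i\|_2$ of a threshold, with $\mathbf b_i\ne0$. That has probability at most $p\le p^{1/2}$.

An abort makes $F^+$ unsafe. By (8), for large $K$,

$$\Pr(\mathcal E,\ \text{abort})\le\sum_{T\in\mathcal C}p^{|T|/2}\le\frac{\sqrt p}{2\nu_0}=O(h^{-3/2}).$$

*4) Comparing $x$ with $0$.* The transcript consists of $\mathbf X'$ and the query answers. It determines all decisions and outputs of the procedure. By the chain rule, (9) and (10), the Kullback–Leibler divergence between its two laws is

$$\mathbb E\sum_{i\text{ queried}}\frac{x^2d_i^2}{2t^2\rho_i^2}\le\frac{x^2}{2t^2}\le\frac1{2h^2}.$$

By Pinsker's inequality, the two experiments can be coupled so that their transcripts agree with probability at least $1-1/(2h)$. The true quantized outputs agree whenever the transcripts agree, $\mathcal E$ holds in both experiments, and the experiment with $x=0$ does not abort. Steps 2 and 3 show that this has probability $1-O(1/h)$. ∎

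## APPENDIX D

*Proof of Theorem 3:* All estimates below are uniform over matrices, thresholds and randomized decoders.

*1) Reductions.* Revealing $\mathbf v$ to the decoder only shifts the thresholds, and the decoder can simulate $\mathbf w$. We may thus assume that the model is noiseless and the design deterministic.

If $N>2Kh^2$, reveal a uniformly random superset of $\mathcal U$ of size $\lceil Kh^2\rceil$. Given this set, $\mathcal U$ is uniform inside it, and $M^*$ changes by a factor $1-O(1/h)$. After halving $\epsilon$, we may assume $\kappa\ge1/(2h^2)$. From (2),

$$M\le Kh,\qquad N-M\ge\epsilon N,\qquad \zeta M/\kappa\le(1-\epsilon)\Lambda(N-M). \tag{12}$$

*2) Columns that are easily hidden.* Order the columns in each row by decreasing $|\Phi_{ij}|$, breaking ties by index. The first $R=\lceil h^4\rceil$ columns form the row's *head*. Call a column *ordinary* if it lies in at most $h^6$ heads. All but $MR/h^6=o(N)$ columns are ordinary.

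For an ordinary column $j$ in the head of row $i$, let $n_{ij}$ be the number of ordinary columns preceding it. Define

$$\lambda_j=\sum_{i:\ j\text{ is in the head of row }i}-\ln\big(1-(1-\kappa)^{n_{ij}}\big)\in[0,\infty].$$

Within one row the numbers $n_{ij}$ are distinct. So at most $M$ ordinary columns have $\lambda_j=\infty$, and the finite values sum to at most

$$M\sum_{n\ge1}-\ln(1-e^{-\kappa n})\le\zeta M/\kappa .$$

At least $(1-o(1))(N-M)$ ordinary columns have finite $\lambda_j$. By (12) and Markov's inequality, at least $cN$ of them satisfy $\lambda_j\le(1-\epsilon/2)\Lambda$.

Let $\mathcal N_j$ consist of $j$ and all ordinary columns that share a head with $j$. Then $|\mathcal N_j|\le n_0:=\lceil2h^{10}\rceil$. Sharing a head is symmetric, so each $\mathcal N_j$ meets at most $n_0^2$ of these sets. Greedy selection gives a set $\mathcal J$ of ordinary columns with pairwise disjoint $\mathcal N_j$ and

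$$|\mathcal J|\ge cNh^{-20},\qquad \lambda_j\le(1-\epsilon/2)\Lambda\quad(j\in\mathcal J). \tag{13}$$

*3) Many small coordinates are hidden.* For $j\in\mathcal J$, let $E_j$ be the event that

- $j\in\mathcal U$ and $|s_j|\le1/(Lh^{51})$, and
- in every head containing $j$, an ordinary support column precedes $j$.

This event depends only on the entries of $\mathbf s$ in $\mathcal N_j$.

Suppose for the moment that the support indicators are independent Bernoulli$(\kappa)$ variables. Harris's inequality [18] states that increasing events are positively correlated under a product measure. So the second condition has probability at least $e^{-\lambda_j}$. It is independent of the first condition, and the events $E_j$ are mutually independent.

Under the actual prior, a pattern with $a$ ones on $m\le2n_0$ given coordinates has probability

$$\frac{(K)_a(N-K)_{m-a}}{(N)_m}=\kappa^a(1-\kappa)^{m-a}\big(1+O(n_0^2/K)\big),$$

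where $(\cdot)_a$ denotes a falling factorial. Consequently $\Pr(E_j\cap E_{j'})=(1+o(1))\Pr(E_j)\Pr(E_{j'})$ uniformly for $j\ne j'$, and

$$p_0:=\min_{j\in\mathcal J}\Pr(E_j)\ge\frac{c\kappa}{Lh^{51}}\,e^{-(1-\epsilon/2)\Lambda}=\frac{c\,e^{\epsilon\Lambda/2}}{Nh^{51}} .$$

Since $\Lambda/\ln h\to\infty$, (13) gives $|\mathcal J|p_0\to\infty$.

The variable $Z=|\mathcal J|^{-1}\sum_j\mathbf 1_{E_j}/\Pr(E_j)$ thus has mean one and variance $o(1)$. Hence

$$1-P_{err}\le\mathbb E\big[Z\,\mathbf 1\{\hat{\mathcal U}=\mathcal U\}\big]+\mathbb E|Z-1|=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Pr(\hat{\mathcal U}=\mathcal U\mid E_j)+o(1). \tag{14}$$

*4) Lemma 3 applies to most of them.* On $E_j$, put $V=\mathcal U\setminus\{j\}$. Call $(V,j)$ *good* if $\mathbf b_i=(\Phi_{ik})_{k\in V}$ and $c_i=\Phi_{ij}$ satisfy the hypotheses of Lemma 3. We claim that

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Pr\big((V,j)\text{ is not good}\mid E_j\big)\to0. \tag{15}$$

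On $E_j$, the inequality $|c_i|\le\|\mathbf b_i\|_2$ holds in every row whose head contains $j$. It holds in any other row whose head meets $\mathcal U$. The probability that some head misses $\mathcal U$ is at most $M(1-\kappa)^R\le Khe^{-h^2/2}$. This is $o(p_0)$, because eventually $p_0\ge1/N\ge1/(2Kh^2)$.

For the safety hypothesis, let $S$ be an independent random row set of density $\nu$. Let $W$ be an independent uniform set of $K-n_0$ columns.

Given $E_j$, the set $\mathcal U\setminus\mathcal N_j$ has size at least $K-n_0$. Given $j\in W$, the set $W\setminus\mathcal N_j$ has size less than $K-n_0$. Conditionally on its size, each is a uniform subset of $[N]\setminus\mathcal N_j$. They can therefore be coupled so that the second is contained in the first. It follows that

$$\Pr\big(S\text{ unsafe for }(V,j)\mid E_j\big)\le\Pr\big(S\text{ unsafe for }(W\setminus\mathcal N_j,j)\mid j\in W\big).$$

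By Lemma 4, the sum of the right side over $j\in\mathcal J$ is at most

$$\frac{N}{K-n_0}\cdot2\nu M\le4Nh^{-21}=o(|\mathcal J|).$$

Whenever the safety hypothesis fails for $(V,j)$, the set $S$ is unsafe with conditional probability at least $1/2$. This proves (15).

*5) The decoder fails.* For a $(K-1)$-set $V$ and $j\notin V$, let $f_j(V)$ be the probability that the decoder outputs $V\cup\{j\}$ when the signal has support $V$ and iid $\mathcal N(\mu,1)$ amplitudes. These outputs are mutually exclusive, so $\sum_{j\notin V}f_j(V)\le1$.

Given $E_j$, $V$ and $s_j$, the amplitudes on $V$ remain iid $\mathcal N(\mu,1)$. If $(V,j)$ is good, Lemma 3 bounds the conditional probability of correct decoding by $f_j(V)+O(1/h)$. Substituting in (14) and using (15),

$$1-P_{err}\le\frac1{|\mathcal J|p_0}\binom NK^{-1}\sum_{|V|=K-1}\ \sum_{j\notin V}f_j(V)+o(1)\le\frac1{|\mathcal J|p_0}\cdot\frac{K}{N-K+1}+o(1)\to0 .$$

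∎
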